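# Optimal Credit Scoring from a Network That Follows the Scores: Exaggeration and Two Sharp Thresholds at Large Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the closed-loop scoring model of Li, Wang, Djehiche and Hu, with credits following a stationary Gaussian autoregression. Clients link to others whose published score is near their own true credit, and the lender computes the next scores from these links. Firstly, the smallest long-run mean square error is determined exactly in the limit of large degree $d$ with homophily strength of order $d^{-1/2}$, among all policies that keep the average score at the population mean. It is approached by rescaling the Bayes scores. The Bayes estimator itself is strictly suboptimal whenever a constant score can be beaten. Secondly, in the same setting, a reproduction number $\mathcal R$ decides whether the network can sustain the scores as individual data vanish. Some policy beats a constant score if and only if $\mathcal R>1/4$, whereas the Bayes estimator does so if and only if $\mathcal R>1$. For $1/4<\mathcal R<1$, only a lender who exaggerates keeps its scores useful. Finally, a bound with a non-sharp constant shows that the failure on weak networks occurs at every degree and for every policy.

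## 1. Introduction

Lenders increasingly consult a client's connections when individual records are thin. The usual justification is homophily: connected clients tend to have similar credit. Wei et al. (2016) quantified the benefit in a static model. Li et al. (2020) made the model dynamic and closed the loop. In their model a client knows its own credit, sees the published scores of the others, and links accordingly. The lender reads the links and publishes new scores. They proposed a one-step optimal estimator and argued that it retains its precision indefinitely.

However, two questions remain. Firstly, their variance recursion counts links but does not involve the published scores. A choice of partner is informative only if the available scores differ. As credit drifts, scores shrink towards the mean, links become less informative, and scores shrink further. When can any estimator escape this spiral? Secondly, today's scores determine the quality of tomorrow's data. What is optimal in the long run?

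Related effects are known in other fields. Actions that both exploit and generate information are the subject of dual control (Bar-Shalom and Tse, 1974). Sellers can be trapped near an uninformative action (Keller and Rady, 1999; Harrison et al., 2012), and myopic agents can generate too little information for their successors (Vives, 1997; Liang and Mu, 2018). In performative prediction (Perdomo et al., 2020), optimal reports need not be honest (Oesterheld et al., 2023). There the report changes the outcome, whereas here it changes only the data. Ghasemian et al. (2016) derived detectability thresholds for dynamic networks that do not respond to the estimates. To our knowledge, neither question above has been answered for the model of Li et al.

We answer both in the limit of large degree and weak homophily (Assumption 1), for policies whose average score stays at the population mean. Let the *gain* be the fraction of credit variance that the published scores remove in the long run. Let $\beta>0$ be the precision of the individual data. Theorem 4.1 gives the optimal gain. Theorems 4.2 and 4.3 give the following behavior as $\beta\downarrow0$, where $\mathcal R$ is defined in (10).

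| | Bayes estimator | Optimal policy |
|---|---|---|
| $\mathcal R\le 1/4$ | gain tends to 0 | gain tends to 0 |
| $1/4<\mathcal R\le 1$ | gain tends to 0 | gain stays positive |
| $\mathcal R>1$ | gain stays positive | gain is strictly larger for each $\beta$ |

The two thresholds have one explanation. Without individual data, the long-run regression slope of true credit on published score is at most $\sqrt{\mathcal R}$. Calibration requires slope $1$. Beating a constant score requires only a slope above $1/2$.

The posterior is not Gaussian, because a client's degree carries information about its squared credit. In the limit it is a ferromagnetic $\varphi^4$ chain in a random field. We obtain sharp thresholds from a correlation inequality of Ding et al. (2023), following Bauerschmidt and Dagallier (2024) in applying it along a Gaussian interpolation. The passage to a Gaussian experiment at large degree is in the spirit of Deshpande et al. (2017). Here it must hold uniformly over adaptive policies and over time.

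Section 2 sets up the model. Section 3 reduces the closed loop to a filtering problem for one client. Section 4 proves the main results and a bound for finite networks. Section 5 gives examples, and Section 6 concludes.

## 2. Mathematical model of credit scoring

### 2.1 Network modeling

There are $N\ge2$ clients. Their true credits are independent stationary processes
$$x_i(t+1)=a\,x_i(t)+w_i(t),\qquad x_i(0)\sim\mathcal N(0,1),\quad w_i(t)\sim\mathcal N(0,1-a^2),\tag{1}$$
with $0<a<1$ and independent innovations. In period $t\ge0$ the lender publishes a list $y(t)\in\mathbb R^N$. Directed links then form with
$$\Pr(g_{ij}(t)=1)=\nu\, e^{-\varepsilon(x_i(t)-y_j(t))^2/2},\qquad i\ne j.\tag{2}$$
Here $\nu\in(0,1)$ is the meeting probability and $\varepsilon>0$ is the strength of homophily. The lender observes $g(t)$ and individual data $z_i(t)\sim\mathcal N(\beta x_i(t),\beta)$, where $\beta\ge0$. All observations of a period are independent given the credits and the past. The case $\beta=0$ is scoring from the network alone.

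This is the model of Li et al. (2020) with constant coefficients and no input term. We normalize the credit variance, so their Rayleigh parameter becomes $\varepsilon^{-1/2}$. The strength of the network is measured by
$$\lambda=\frac{N\nu\,\varepsilon^2}{1-\nu}.\tag{3}$$

### 2.2 Problem formulation

Let $\mathcal F_t$ be generated by $x(0)$, the lender's private random numbers, and the observations of the periods before $t$. Thus the lender even knows the initial credits. A *policy* is any square-integrable sequence $y(t)$ adapted to $\mathcal F_t$.

Li et al. publish $y(t+1)=a\hat x(t)$, where $\hat x(t)$ is the corrected estimate. Choosing a policy therefore means choosing their correction step, and minimizing the error of $y$ is equivalent to minimizing that of $\hat x$.

Write $\langle \xi\rangle_T=T^{-1}\sum_{t=0}^{T-1}\mathbb E\xi_t$. The *gain* of a policy is
$$G=\limsup_{T\to\infty}\Big\langle 1-\frac1N\sum_i(y_i(t)-x_i(t))^2\Big\rangle_T.\tag{4}$$
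The constant score $y=0$ has gain $0$. Put $m_i(t)=\mathbb E[x_i(t)\mid\mathcal F_t]$ and
$$V_t=\frac1N\sum_iy_i(t)^2,\qquad M_t=\frac1N\sum_im_i(t)^2,\qquad C_t=\frac1N\sum_im_i(t)y_i(t).$$
Jensen's inequality gives $\mathbb EM_t\le1$, $\mathbb Em_i(t)^4\le3$ and $\mathbb EM_t^2\le3$. Moreover,
$$G=\limsup_T\langle 2C-V\rangle_T,\qquad |C_t|\le\sqrt{V_tM_t},\tag{5}$$
$$2C_t-V_t\le\min\{M_t,\ 2M_t-V_t/2\}.\tag{6}$$

Two classes of policies are used.

1. A policy is **balanced** if $\mathbb E(N^{-1}\sum_iy_i(t))^2\le1/N$ for all $t$. The average score is then as close to the population mean as the average true credit is.
2. A policy is **cautious** if $\mathbb EC_t\ge\mathbb EV_t$ for all $t$. This includes every calibrated policy, that is, every policy with $\mathbb E[x_i(t)\mid y_i(t)]=y_i(t)$. By (5), cautious policies satisfy $\mathbb EV_t\le\mathbb EM_t$.

The *Bayes policy* $y(t)=m(t)$ is the exact one-step optimal estimator. It is balanced and cautious.

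**Assumption 1.** The numbers $a$, $\beta$ and $\lambda>0$ are fixed. As $N\to\infty$, we have $N\nu\to\infty$ and $\nu\le\bar\nu<1$, and $\varepsilon\to0$ is determined by (3).

This covers dense networks as well as degrees that grow arbitrarily slowly. The limit in time is taken before the limit in $N$.

## 3. Optimal Bayesian filtering

### 3.1 The exact filter

For the list of period $t$, let $p_j(x)=\nu e^{-\varepsilon(x-y_j)^2/2}$. The log-likelihood ratio of credit $x$ against credit $0$ for client $i$ is
$$\ell_{i,t}(x)=z_ix-\frac\beta2x^2+\sum_{j\ne i}\Big[g_{ij}\log\frac{p_j(x)}{p_j(0)}+(1-g_{ij})\log\frac{1-p_j(x)}{1-p_j(0)}\Big].\tag{7}$$

**Lemma 3.1.** Consider any policy and $0\le r<t$. Given $\mathcal F_t$ and $x(r)$, the paths $(x_i(s))_{s>r}$ are independent across clients. The $i$th has the law of (1) started at $x_i(r)$, reweighted by $\exp\sum_{r<s<t}\ell_{i,s}(x_i(s))$.

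*Proof.* Given $x(r)$, the later credits are independent of $\mathcal F_{r+1}$. The density of the later observations is a product over periods and clients. Each list is determined by earlier observations and $\mathcal F_0$, so it is a constant in Bayes' formula. ∎

### 3.2 A single-client experiment

Let $(X_s)_{s\ge0}$ be a copy of (1). The process is reversible, and we read $X_s$ as the credit $s$ periods ago. Given a nonnegative sequence $h$, observe for $s\ge1$
$$\mathsf S_s=h_sX_s+\sqrt{h_s}\,\xi_s,\qquad \mathsf D_s=\frac\lambda2X_s^2+\sqrt\lambda\,\zeta_s,\tag{8}$$
with independent standard normal noises. These observations will represent the partners' scores and the degree. The log-likelihood at lag $s$ is
$$\mathsf S_sx-\frac{h_s}2x^2+\frac{\mathsf D_s}2x^2-\frac\lambda8x^4.\tag{9}$$
Define
$$F(h)=\mathbb E\big[\mathbb E(X_0\mid\mathsf S,\mathsf D)^2\big],\quad c_s=\mathbb E\big[\mathbb E(X_0X_s\mid\mathsf D)^2\big],\quad \chi=\sum_{s\ge1}c_s,\quad \mathcal R=\lambda\chi.\tag{10}$$
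Let $F_L$ be the analogue of $F$ when only the lags $s\le L$ are observed. Let $F_L^+$ be the analogue when $X_{L+1}$ is observed in addition to these lags. Put $f(u)=F(u,u,\dots)$.

We use the following known inequality. Let $\Lambda$ be a symmetric matrix with nonpositive off-diagonal entries, let $\gamma>0$, and let $b\in\mathbb R^L$. Under the density proportional to $\exp(-\frac12x^\top\Lambda x-\gamma\sum_sx_s^4+b^\top x)$,
$$0\le\operatorname{Cov}_{\Lambda,b}(x_r,x_s)\le\mathbb E_{\Lambda,0}[x_rx_s].\tag{11}$$
See Ding et al. (2023, Corollary 1.3 and Remark 1.5) and Bauerschmidt and Dagallier (2024, Proposition 2.4). By the second Griffiths inequality, the right side is nonincreasing in each diagonal entry of $\Lambda$ (Simon and Griffiths, 1973).

**Lemma 3.2.**

(a) $a^{2s}\le c_s\le3a^{s+1}$. Hence $\dfrac{a^2}{1-a^2}\le\chi\le\bar\chi:=\dfrac{3a^2}{1-a}$.

(b) $F(0)=0$ and $F(h')-F(h)\le\sum_sc_s(h_s'-h_s)_+$. In particular, $F$ is nondecreasing. The same holds for $F_L$.

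(c) $F_L\le F\le F_L^+\le F_L+\delta_L$, where $\delta_L=3a^{L+3}/(1-a^2)$.

(d) $f(u)/u\to\chi$ as $u\downarrow0$, and $f(u)<\chi u$ for $u>0$. The lower right derivative of $f$ is positive everywhere.

(e) $\chi$ is continuous and nondecreasing in $\lambda$.

*Proof.* The variable $X_0-aX_1$ is independent of $(X_s)_{s\ge1}$ and of the observations. So $X_0$ may be replaced by $aX_1$ in the conditional means and covariances below.

(a) The lower bound is Jensen's inequality. Given all the $|X_u|$, the signs form a symmetric Markov chain with step correlations $\tau_u=\tanh\big(a|X_uX_{u+1}|/(1-a^2)\big)$. Let $\psi(x)=x|x|$. It has Gaussian mean $0$ and variance $3$, and it is not linear. Its Hermite expansion therefore gives
$$\mathbb E[\psi(X_0)\psi(X_n)]\le3a^n,\quad\text{strictly if }n\ge1.\tag{12}$$
Conditioning on the absolute values and using $\tau_u^2\le\tau_u$, we get
$$c_s\le a^2\,\mathbb E\Big[X_1^2X_s^2\prod_{u=1}^{s-1}\tau_u^2\Big]\le a^2\,\mathbb E[\psi(X_1)\psi(X_s)]\le3a^{s+1}.$$

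(b) The symmetry $X\to-X$ gives $F(0)=F_L(0)=0$. Work first with $L$ lags. Realize $\mathsf S_s$ as the value at time $h_s$ of a Brownian motion with drift $X_s$. Let $\varphi$ be a polynomial in the credits. By the filtering equation (Liptser and Shiryaev, 2001, Chapter 8), its conditional mean is a stochastic integral in $h_s$ against a Brownian motion, with integrand $\operatorname{Cov}(\varphi,X_s\mid\mathsf S,\mathsf D)$. Thus
$$\partial_{h_s}\mathbb E\big[\mathbb E(\varphi\mid\mathsf S,\mathsf D)^2\big]=\mathbb E\big[\operatorname{Cov}(\varphi,X_s\mid\mathsf S,\mathsf D)^2\big].\tag{13}$$

By (9), the posterior of $(X_1,\dots,X_L)$ has the form required in (11). Here $b=\mathsf S$, and $\Lambda$ is the prior precision matrix plus $\operatorname{diag}(h_s-\mathsf D_s)$. Removing first the field and then $\operatorname{diag}(h_s)$ gives
$$0\le\operatorname{Cov}(X_1,X_s\mid\mathsf S,\mathsf D)\le\mathbb E_{\Lambda,0}[x_1x_s]\le\mathbb E(X_1X_s\mid\mathsf D_1,\dots,\mathsf D_L).\tag{14}$$
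Hence $0\le\partial_{h_s}F_L\le c_{s,L}$, where $c_{s,L}$ is the $L$-lag version of $c_s$. Martingale convergence gives $c_{s,L}\uparrow c_s$ and $F_L\uparrow F$, which proves (b).

(c) Given $X_{L+1}$, observations at lags beyond $L$ are irrelevant, so $F\le F_L^+$. Also, $X_{L+1}$ equals $aX_L$ plus independent noise of variance $1-a^2$. Observing it amounts to adding $a^2/(1-a^2)$ to $h_L$. Now apply (a) and (b).

(d) By (13), the conditional means of $X_0$, $X_s$ and $X_0X_s$ differ from their values at $h=0$ by $O(\|h\|_1^{1/2})$ in $L^2$, with an absolute constant. Their moments are bounded by Gaussian moments. Therefore
$$\partial_{h_s}F_L(h)\to c_{s,L}\quad\text{as }\|h\|_1\to0,\text{ uniformly in }s,L,\lambda.\tag{15}$$
So $\liminf_{u\downarrow0} f(u)/u\ge\sum_{s\le L}c_{s,L}$ for every $L$. Together with (b), this gives $f(u)/u\to\chi$.

Next take $h=(u,0,0,\dots)$ with $u>0$, and $s=1$. The third expression in (14) is then the mean of $X_1^2$ given $\mathsf D_1,\dots,\mathsf D_L$ after tilting by $e^{-uX_1^2/2}$. As $L\to\infty$, it converges in $L^2$ to the tilted mean given all of $\mathsf D$. That mean is strictly below $\mathbb E(X_1^2\mid\mathsf D)$, because $X_1$ has a conditional density. Integrating (13) gives $F(u,0,\dots)<c_1u$, and (b) gives $f(u)<\chi u$.

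Finally, (13) gives
$$\partial_{h_1}F_L\ge a^2\big(\mathbb E\operatorname{Var}(X_1\mid\mathsf S_1,\mathsf D_1,X_2)\big)^2.$$
The right side is independent of $L$ and is bounded away from zero for bounded $h_1$. This proves the last claim.

(e) The observation $\mathsf D$ for a smaller $\lambda$ can be simulated from that for a larger one, so each $c_s$ is nondecreasing. The analogue of (13) for $\mathsf D$ shows that $F_L$ is continuous in $\lambda$. By (c), so is $F$. Let $\mathbf e_s$ be the $s$th unit vector. By (15), $F(u\mathbf e_s)/u\to c_s$ uniformly in $\lambda$. Thus $c_s$ is continuous, and by (a) so is $\chi$. ∎

### 3.3 Reduction of the closed loop

Assumption 1 is in force in this subsection. Fix $B<\infty$. Call a list *regular* if $V\le B$ and $|N^{-1}\sum_jy_j|\le N^{-1/4}$. For any list put $J=\{j:|y_j|\le\varepsilon^{-2/3}\}$ and
$$\kappa_j=\frac{p_j(0)}{1-p_j(0)},\qquad\omega_j=\frac{1-\nu}\nu\,\kappa_j\mathbf 1_{j\in J},\qquad W=\frac1N\sum_j\omega_jy_j^2.$$
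For $j\in J$ we have $1-\omega_j=(1-e^{-\varepsilon y_j^2/2})/(1-p_j(0))$. Hence, once $\varepsilon\le1$, for all $j$,
$$0\le1-\omega_j\le\min\Big\{1,\frac{\varepsilon y_j^2}{1-\bar\nu}\Big\},\qquad0\le V-W\le\frac{\varepsilon}{(1-\bar\nu)N}\sum_jy_j^4.\tag{16}$$
With $e_{ij}=(g_{ij}-p_j(0))/(1-p_j(0))$, define
$$S_i=z_i+\varepsilon\sum_{j\in J\setminus\{i\}}e_{ij}y_j,\qquad D_i=-\varepsilon\sum_{j\in J\setminus\{i\}}e_{ij}.$$

**Lemma 3.3.** Fix $A<\infty$ and put $h=\beta+\lambda W$. The following hold as $N\to\infty$, uniformly over regular lists, clients $i$ and true credits $x_i\in[-A,A]$.

(a) $\sup_{|x|\le A}\big|\ell_{i,t}(x)-\big(S_ix-\frac h2x^2+\frac{D_i}2x^2-\frac\lambda8x^4\big)\big|\to0$ in probability.

(b) At each fixed $(\alpha,\alpha')$, the characteristic function of the residual $(S_i-hx_i,\ D_i-\lambda x_i^2/2)$ equals $e^{-(h\alpha^2+\lambda\alpha'^2)/2}+o(1)$.

*Proof.* For $|x|\le A$ and small $\varepsilon$,
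$$\sum_{j\notin J}p_j(x)\le\lambda\varepsilon^{-2}e^{-\varepsilon^{-1/3}/4}\to0.$$
With probability tending to one there is no link to these clients, and their terms in (7) sum to $o(1)$.

All remaining sums run over $J\setminus\{i\}$. On $J$ we have $\varepsilon^2\kappa_j=\lambda\omega_j/N$. Regularity and (16) give
$$\varepsilon^2\sum\kappa_j=\lambda+o(1),\qquad\varepsilon^2\sum\kappa_jy_j=o(1),\qquad\varepsilon^2\sum\kappa_jy_j^2=\lambda W+o(1).\tag{17}$$
For the middle sum we used $1-\omega_j=O(\sqrt\varepsilon|y_j|)$. Omitting $j=i$ costs $O(\varepsilon^{-4/3}/N)=O(\varepsilon^{2/3})$.

Let $u_j(x)=\varepsilon(xy_j-x^2/2)$, so that $p_j(x)=p_j(0)e^{u_j(x)}$. Let $\rho_j=\varepsilon(1+|y_j|)$. Then $u_j=O(\rho_j)$, $\max_j\rho_j\to0$ and $\sum\kappa_j\rho_j^2=O(1)$. By Taylor's formula, the $j$th term of (7) is
$$g_{ij}u_j+(1-g_{ij})\log\big(1-\kappa_j(e^{u_j}-1)\big)=e_{ij}u_j-\tfrac12\kappa_ju_j^2+\tfrac12\kappa_je_{ij}u_j^2+O(\kappa_j\rho_j^3).$$
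Furthermore,
$$\mathbb Ee_{ij}=\kappa_ju_j(x_i)+O(\kappa_j\rho_j^2),\qquad\operatorname{Var}e_{ij}=\kappa_j(1+O(\rho_j)).$$
The sum $\sum\kappa_je_{ij}u_j(x)^2$ is a quartic in $x$. Its coefficients have means $O(\sum\kappa_j\rho_j^3)$ and variances $O(\sum\kappa_j\rho_j^4)$, so it is negligible. Summing the other terms and using (17) proves (a).

The same estimates show that $(S_i-z_i,D_i)$ has mean $(\lambda Wx_i,\lambda x_i^2/2)+o(1)$ and covariance $\operatorname{diag}(\lambda W,\lambda)+o(1)$. Its independent summands are uniformly $o(1)$. Lindeberg's theorem proves (b). ∎

The next theorem says that an adaptive lender with regular lists influences its future knowledge through only one number per period.

**Theorem 3.4.** Fix $L\ge1$ and $B$. For $t>L$, let $\Omega_t$ be the event that the lists of periods $t-L,\dots,t-1$ are regular. Let $H=(\beta+\lambda W_{t-s})_{s=1}^L$. Then, uniformly over all policies and all $t>L$,
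$$\mathbb E\big[\mathbf 1_{\Omega_t}|M_t-F_L(H)|\big]\le\delta_L+o(1).$$

*Proof.* Take any sequence of policies and times. All limits below are understood on $\Omega_t$, where $H$ stays in a compact set. Let $Z_i$ consist of $x_i(t-s)$ for $0\le s\le L+1$, together with $(S_i,D_i)$ at lags $1,\dots,L$. Let $P_h$ be the law of the corresponding vector in (8). Let $I$ be a uniformly random client. By Lemma 3.3(b), $Z_I$ is tight.

*Step 1.* For every bounded continuous $\varphi$,
$$\frac1N\sum_i\varphi(H,Z_i)-\int\varphi(H,\cdot)\,dP_H\to0\quad\text{in probability}.\tag{18}$$

To see this, change coordinates from $(S_i,D_i)$ to the residuals. Let $\Psi_n$ be the empirical characteristic function, at a fixed argument, of the credits and of the residuals from the first $n$ periods of the window. The law of large numbers gives the limit of $\Psi_0$.

Let $r$ be the next period, and condition on $\mathcal F_r$ and on all credits. The clients' new observations are independent, so $\Psi_{n+1}$ has conditional variance at most $1/N$. If $y(r)$ is regular, its conditional mean is $\Psi_n$ times the Gaussian factor of Lemma 3.3(b), since that factor is common to all clients. The error is at most $o(1)$ plus twice the fraction of clients with $|x_i(r)|>A$.

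Let $N\to\infty$ and then $A\to\infty$. By induction, (18) holds for trigonometric polynomials whose coefficients are continuous in $H$. Tightness and the Stone–Weierstrass theorem extend it to all bounded continuous $\varphi$.

*Step 2.* Let $m_i^+=\mathbb E[x_i(t)\mid\mathcal F_t,x(t-L-1)]$. Let $\Phi^+(h,Z)$ be the conditional mean that defines $F_L^+(h)$. It is a continuous function. We claim that $m_I^+-\Phi^+(H,Z_I)\to0$ in probability.

Both quantities equal $a$ times a posterior mean of the credit at lag one. Condition both posteriors on the event $Q$ that the credits at lags $1,\dots,L$ lie in $[-A,A]$. By Lemmas 3.1 and 3.3(a), the ratio of the conditioned densities tends to one uniformly, in probability. So the conditioned means agree asymptotically.

The conditioning changes the true posterior mean by at most the posterior expectation of $(|x_I(t-1)|+A)\mathbf 1_{Q^c}$. The mean of this bound is a Gaussian tail integral. It does not depend on the policy and vanishes as $A\to\infty$. For the posterior built from (9), the change vanishes locally uniformly in $(h,Z)$. Tightness proves the claim.

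*Step 3.* Both $m_i^+$ and $\Phi^+$ under $P_h$ have fourth moment at most $3$. Truncating their squares and using Steps 1 and 2 gives
$$\frac1N\sum_i(m_i^+)^2-F_L^+(H)\to0\quad\text{in }L^1.$$
Now $\Omega_t$ and $H$ are $\mathcal F_t$-measurable, and $M_t\le\mathbb E[N^{-1}\sum_i(m_i^+)^2\mid\mathcal F_t]$. Hence $(M_t-F_L^+(H))_+\to0$ in $L^1$.

Conversely, let $\Phi_K$ be the conditional mean that defines $F_L$, clipped to $[-K,K]$. Since $\Phi_K(H,Z_i)$ is $\mathcal F_t$-measurable,
$$M_t\ge\mathbb E\Big[\frac1N\sum_i\big(2x_i(t)\Phi_K(H,Z_i)-\Phi_K(H,Z_i)^2\big)\,\Big|\,\mathcal F_t\Big].$$
By (18) and truncation of $x_i(t)$, the inner average is within $o(1)$ in $L^1$ of
$$\int(2X_0\Phi_K-\Phi_K^2)\,dP_H\ge F_L(H)-3/K^2.$$
Letting $K\to\infty$ gives $(F_L(H)-M_t)_+\to0$ in $L^1$. Lemma 3.2(c) completes the proof. ∎

For a nonnegative sequence $v$, write
$$F[v]_t=F(\beta+\lambda v_{t-1},\ \beta+\lambda v_{t-2},\dots).$$
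Sequences indexed by $t\ge0$ are extended by zero.

**Corollary 3.5.**

(a) $\langle(M-F[V])_+\rangle_T\to0$ as $N,T\to\infty$, uniformly over balanced policies with $\langle V\rangle_T\le4$.

(b) Suppose that a sequence of balanced policies has $N^{-1}\sum_iy_i(t)^4$ bounded in probability, uniformly in $t$. Then $\lim_N\limsup_t\mathbb E|M_t-F[V]_t|=0$.

*Proof.* (a) Since $W\le V$, we have $F_L(H)\le F[V]_t$. By Markov's inequality, the time average of $\Pr(\Omega_t^c)$ is at most $4L/B+LN^{-1/2}$. Using $\mathbb EM_t^2\le3$, the quantity in question is at most
$$\delta_L+o(1)+\big(12L/B+3LN^{-1/2}\big)^{1/2}+(L+1)/T.$$
Let $N,T\to\infty$, then $B\to\infty$, then $L\to\infty$.

(b) Here $\Pr(\Omega_t^c)$ is small uniformly in $t$ when $B$ and $N$ are large. By (16), $V_t-W_t\to0$ in probability. Apply Theorem 3.4 and Lemma 3.2(b),(c), and take limits in the same order. ∎

## 4. Recursive scoring based on dynamic interaction

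### 4.1 The long-run optimal estimator

Fix a periodic nonnegative schedule $(v_t)_{t\in\mathbb Z}$ and a small $\eta>0$.

**Algorithm 1 (rescaled Bayes scoring).** In each period $t$:

1. **Predict.** Compute $m_i(t)$ from Lemma 3.1.
2. **Perturb.** Add fresh independent $\mathcal N(0,\eta^2)$ noise to each $m_i(t)$.
3. **Publish.** Center and rescale the result so that it has empirical mean $0$ and empirical variance $v_t$.
4. **Update.** Observe $g(t)$ and $z(t)$, and multiply each client's posterior by $e^{\ell_{i,t}}$.

**Theorem 4.1.** Under Assumption 1, the supremum of $G$ over all balanced policies converges to
$$\Gamma=\sup_{n\ge1}\ \sup_{\substack{v\ge0\\ n\text{-periodic}}}\ \frac1n\sum_{t=0}^{n-1}\Big(2\sqrt{v_tF[v]_t}-v_t\Big).\tag{19}$$
Algorithm 1 comes arbitrarily close to $\Gamma$ with $v$ and $\eta$ independent of $N$.

*Proof.* Clearly $\Gamma\ge0$. For the upper bound it suffices to consider horizons with $\langle2C-V\rangle_T\ge0$. For these, (6) gives $\langle V\rangle_T\le4$.

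Extend the realized values $V_0,\dots,V_{T-1}$ periodically to a schedule $v$. By monotonicity, $F[V]_t\le F[v]_t$ for $0\le t<T$. So the time average of $2\sqrt{V_tF[V]_t}-V_t$ is at most $\Gamma$ on every sample path. By (5) and the Cauchy–Schwarz inequality,
$$\langle2C-V\rangle_T\le\Gamma+4\langle(M-F[V])_+\rangle_T^{1/2}.$$
Corollary 3.5(a) proves the upper bound.

Algorithm 1 is balanced and has $V_t=v_t$. The following estimates are uniform in $t$. The empirical mean of $m(t)$ is $o_P(1)$, and the perturbed scores have empirical variance $M_t+\eta^2+o_P(1)$. Hence the fourth-moment condition of Corollary 3.5(b) holds, and
$$C_t=\frac{\sqrt{v_t}\,M_t}{\sqrt{M_t+\eta^2}}+o_P(1)\ge\sqrt{v_t}\big(\sqrt{M_t}-\eta\big)+o_P(1).$$
Since $\mathbb EC_t^2\le v_t$, we may take expectations. By Corollary 3.5(b) and Lemma 3.2(c), $M_t$ may be replaced by $F[v]_t$ in the limit. The limiting gain is thus at least the average in (19) minus $2\eta\max_t\sqrt{v_t}$. ∎

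### 4.2 The one-step optimal estimator

Let $q_-\le q_+$ be the smallest and largest solutions in $[0,1]$ of
$$q=f(\beta+\lambda q).\tag{20}$$

**Theorem 4.2.** Under Assumption 1, every limit point of the gain of the Bayes policy lies in $[q_-,q_+]$. If $\Gamma>0$, then $q_+<\Gamma$. In particular, the Bayes policy is strictly suboptimal in the limit for every $\beta>0$.

*Proof.* For this policy $V_t=C_t=M_t$, so $G=\limsup_T\langle M\rangle_T$, and Corollary 3.5(b) applies. Call $q$ a lower bound if $\lim_N\limsup_t\mathbb E(q-M_t)_+=0$. Lemma 3.2(b) gives
$$\big(f(\beta+\lambda q)-F[M]_t\big)_+\le\lambda\sum_sc_s(q-M_{t-s})_+.$$
So if $q$ is a lower bound, then $f(\beta+\lambda q)$ is one too. The iterates starting from $0$ increase to $q_-$. Since $F\le1$, the number $1$ is an upper bound in the analogous sense. Its iterates decrease to $q_+$. This proves the first claim.

The second claim is trivial if $q_+=0$. Otherwise use the constant schedule $v=q_++\delta$. Its value in (19) is
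$$f(\beta+\lambda v)-\Big(\sqrt v-\sqrt{f(\beta+\lambda v)}\Big)^2.$$
By Lemma 3.2(d), the first term is at least $q_++c\delta$ for some $c>0$ and all small $\delta>0$. By Lemma 3.2(b), the square is $O(\delta^2)$. Hence $\Gamma>q_+$. Finally, $\beta>0$ implies $q_+\ge f(\beta)>0$. ∎

### 4.3 Performance analysis

#### 4.3.1 The two thresholds

**Theorem 4.3.** Let Assumption 1 hold.

(i) If $\mathcal R\le1/4$, then
$$\Gamma\le\frac{2\chi\beta}{1+\sqrt{1-4\mathcal R}},$$
and the ratio of the two sides tends to $1$ as $\beta\downarrow0$. In particular, $\Gamma=0$ when $\beta=0$.

(ii) If $\mathcal R>1/4$, then $\inf_{\beta\ge0}\Gamma>0$.

(iii) If $\mathcal R<1$, every sequence of balanced cautious policies has $\limsup_NG\le\chi\beta/(1-\mathcal R)$.

(iv) If $\mathcal R\le1$, then $q_+\to0$ as $\beta\downarrow0$. If $\mathcal R>1$, then $\inf_{\beta>0}q_->0$.

*Proof.* (i) Let $\vartheta=2/(1+\sqrt{1-4\mathcal R})$, so that $\mathcal R\vartheta+1/\vartheta=1$. For a schedule with average $\bar v$, Lemma 3.2(b) bounds the average of $F[v]_t$ by $\chi\beta+\mathcal R\bar v$. Since $2\sqrt{vF}\le\vartheta F+v/\vartheta$, the value of the schedule is at most $\vartheta\chi\beta$.

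Conversely, take the constant schedule $v=u\chi\beta$. Lemma 3.2(d) gives
$$\liminf_{\beta\downarrow0}\frac\Gamma{\chi\beta}\ge2\sqrt{u(1+\mathcal Ru)}-u.$$
If $\mathcal R<1/4$, the right side equals $\vartheta$ at $u=\vartheta^2/(2-\vartheta)$. If $\mathcal R=1/4$, it tends to $\vartheta=2$ as $u\to\infty$.

(ii) For every $\beta\ge0$ we have $\Gamma\ge2\sqrt{vf(\lambda v)}-v$. As $v\downarrow0$, the right side is $(2\sqrt{\mathcal R}-1+o(1))v$, which is positive.

(iii) We have $\langle V\rangle_T\le\langle M\rangle_T\le1$. Corollary 3.5(a) and Lemma 3.2(b) give
$$\langle M\rangle_T\le\chi\beta+\mathcal R\langle V\rangle_T+o(1)\le\chi\beta+\mathcal R\langle M\rangle_T+o(1).$$
Now use (6).

(iv) Any limit point of $q_+$ as $\beta\downarrow0$ solves $q=f(\lambda q)$. If $\mathcal R\le1$, then $f(\lambda q)<q$ for all $q>0$, so the limit point is $0$. If $\mathcal R>1$, then $f(\lambda q)>q$ on some interval $(0,q_0]$. For $\beta>0$, equation (20) then has no solution in $[0,q_0]$. ∎

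**Remark 1.** By Lemma 3.2(a),(e), $\mathcal R$ increases continuously from $0$ to $\infty$ with $\lambda$. It equals $1/4$ and $1$ at unique points $\lambda_{\rm opt}$ and $\lambda_{\rm Bayes}$, and
$$\lambda_{\rm opt}<\lambda_{\rm Bayes}\le4\lambda_{\rm opt},\qquad\frac{1-a}{3a^2}\le\lambda_{\rm Bayes}\le\frac{1-a^2}{a^2}.$$
Thus all three phases occur for every $a\in(0,1)$.

#### 4.3.2 Finite networks and unrestricted policies

The failure on weak networks depends neither on Assumption 1 nor on balance. The next bound replaces $\chi$ by $\bar\chi=3a^2/(1-a)$, which is less than $6\chi$. Its proof follows a binary sign through a chain of noisy channels, in the manner of Evans et al. (2000).

**Theorem 4.4.** There is a constant $K_a$, depending only on $a$, such that the following hold for all $N\ge2$, $\nu\in(0,1)$, $\varepsilon>0$ and $\beta\ge0$.

(i) If $\lambda\bar\chi\le1/4$, every policy has $G\le2(\bar\chi\beta+K_aN^{-1/2})$.

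(ii) If $\lambda\bar\chi<1$, every cautious policy has $G\le(\bar\chi\beta+K_aN^{-1/2})/(1-\lambda\bar\chi)$.

*Proof.* By (6), both claims follow from
$$\langle M\rangle_T\le\bar\chi\big(\beta+\lambda\langle V\rangle_T\big)+K_a(N^{-1/2}+T^{-1}).\tag{21}$$

Let $r_i(t)=|x_i(t)|$. Enlarge $\mathcal F_t$ to $\mathcal H_t$ by revealing all these absolute values, past and future. Given the absolute values, the signs of each client form a Markov chain with step correlations $\tau_i(t)$, as in Lemma 3.2(a). As in Lemma 3.1, the chains are independent given $\mathcal H_t$. Let $\theta_i(t)$ and $\theta_i^+(t)$ be the conditional means of $\operatorname{sgn}x_i(t)$ given $\mathcal H_t$ and $\mathcal H_{t+1}$. Then $\theta_i(t+1)=\tau_i(t)\theta_i^+(t)$.

Fix $i$ and $t$. Let $P_\pm$ be the densities of client $i$'s new observations under the credits $\pm r$, and let $\pi_\pm=(1\pm\theta)/2$. Bayes' formula gives
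$$\mathbb E[(\theta^+)^2-\theta^2\mid\mathcal H_t]=4\pi_+^2\pi_-^2\int\frac{(P_+-P_-)^2}{\pi_+P_++\pi_-P_-}\le\int\big(\sqrt{P_+}-\sqrt{P_-}\big)^2.$$
The inequality uses $\pi_+\pi_-(\sqrt{P_+}+\sqrt{P_-})^2\le\pi_+P_++\pi_-P_-$ and $4\pi_+\pi_-\le1$.

The last integral is subadditive over independent observations. The individual datum contributes $2(1-e^{-\beta r^2/2})\le\beta r^2$. The link indicator $g_{ij}$ contributes at most
$$\frac{\big(\sqrt{p_j(r)}-\sqrt{p_j(-r)}\big)^2}{1-\nu}=\frac{4\nu}{1-\nu}e^{-\varepsilon(r^2+y_j^2)/2}\sinh^2\frac{\varepsilon ry_j}2\le\frac\lambda Nr^2y_j^2.$$
Hence the expected increase of $\theta_i^2$ in period $t\ge1$ is at most
$$\Delta_i(t)=\min\{1,(\beta+\lambda V_t)r_i(t)^2\}.$$
Put $\Delta_i(0)=1$ to account for the initial information.

We have $m_i(t+1)=a\,\mathbb E[r_i(t)\theta_i^+(t)\mid\mathcal F_{t+1}]$. All the $r_i$ and $\tau_i$ are $\mathcal H_0$-measurable, so iteration gives
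$$\mathbb Em_i(t+1)^2\le a^2\sum_{s=0}^t\mathbb E\Big[\Delta_i(s)\,r_i(t)^2\prod_{u=s}^{t-1}\tau_i(u)^2\Big]\le a^2\sum_{s=0}^t\mathbb E\big[\Delta_i(s)\,k_{t-s}(r_i(s))\big],$$
where $k_n(r)=\mathbb E[\psi(X_n)\mid X_0=r]$. The second inequality uses $\tau^2\le\tau$ and the Markov property.

For $r\ge0$ we have $k_n(0)=0$ and $0\le k_n'(r)\le2a^n(r+1)$. So $k=a^2\sum_{n\ge0}k_n$ grows at most quadratically. Summing over clients and periods gives
$$\langle M\rangle_T\le\frac1T+\Big\langle\frac1N\sum_i\Delta_i\,k(r_i)\Big\rangle_T.$$

By (12), $\mathbb E[r_i^2k(r_i)]<\bar\chi$. Chebyshev's inequality shows that $N^{-1}\sum_ir_i(s)^2k(r_i(s))\le\bar\chi$ outside an event of probability $O_a(1/N)$. Off that event, the term of period $s\ge1$ is at most $\bar\chi(\beta+\lambda V_s)$. On it, $\Delta_i\le1$ and the Cauchy–Schwarz inequality bound the contribution by $O_a(N^{-1/2})$. Period $0$ contributes $O_a(1/T)$. This proves (21). ∎

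**Remark 2.** In our units, the recursion of Li et al. (2020) reports an error variance below $1/(\varepsilon n_i)$ for a client with $n_i$ links. Under Assumption 1 this tends to zero for degrees of order $N\nu$. If $\beta=0$ and $\lambda\bar\chi\le1/4$, Theorem 4.4 shows that the true long-run error is at least $1-o(1)$. No change to the correction step can close this gap.

## 5. Numerical examples

The following values come from closed-form bounds, with $\beta=0$ and under Assumption 1.

Firstly, take $a=1/4$ and $\lambda=3.9$. Lemma 3.2(a) gives $0.26\le\mathcal R\le\lambda\bar\chi=0.975$. By Theorem 4.4, every cautious policy has limiting gain zero, whether or not it is balanced. By Theorems 4.1 and 4.3, Algorithm 1 has positive limiting gain for suitable $v$ and $\eta$.

Secondly, discarding $\mathsf D$ in (8) leaves a Kalman filter. Its stationary Riccati equation gives
$$f(u)\ge q\quad\text{for}\quad u=\frac{(1-a^2)\,q}{(1-q)(a^2-q)},\qquad 0\le q<a^2.$$
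Take $a^2=0.9$, $\lambda=1/9$ and $q=0.3$, and use the constant schedule $v=u/\lambda=9/14$. Then $\Gamma\ge2\sqrt{qv}-v>0.235$. The network alone removes more than 23% of the credit variance indefinitely.

## 6. Discussion and conclusion

### 6.1 Discussion

A published score predicts one client's credit and also serves as a reference point against which the other clients reveal theirs. The Bayes estimator serves only the first purpose. Spreading the scores slightly has a second-order cost in accuracy today and a first-order benefit later. When $1/4<\mathcal R<1$, requiring balanced and calibrated scores makes the gain vanish with the individual data, although the network could sustain useful scores by itself.

The sharp results have limits. They concern stationary Gaussian credit and the regime of Assumption 1. At bounded degree we have only the bound of Theorem 4.4. Balance is a real restriction, since shifting all scores together makes degrees informative about the sign of credit. For unbalanced policies we know only that the limiting gain at $\beta=0$ is zero for $\lambda\le1/(4\bar\chi)$ and can be positive for $\lambda>\lambda_{\rm opt}$. We also do not know whether a constant schedule always attains the supremum in (19).

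### 6.2 Conclusion

For balanced policies at large degree and weak homophily, closed-loop credit scoring reduces to choosing the spread of the published scores. This gives the exact optimal error and shows that one-step optimal scoring falls short of it whenever a positive gain is possible. As individual data vanish, useful scoring remains possible exactly when $\mathcal R>1/4$, and Bayes scoring remains useful exactly when $\mathcal R>1$.
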